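# Stationary Points of a Jordan-Product Merit Function for Monotone Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun, Zhang, Yu and Lin proposed the merit function $\frac12(\|x\circ y\|^2+\|x_-\|^2+\|y_-\|^2)$ for the symmetric cone complementarity problem (SCCP). They showed that a stationary point is a solution if one Jacobian is nonsingular and one partial gradient vanishes. The second assumption already presupposes complementarity. We remove both assumptions for column monotone problems, after giving the two infeasibility terms a finite weight or, equivalently, rescaling the data. For all sufficiently large weights, every stationary point is a solution if the problem is affine and strictly feasible, or if it is continuously differentiable and semialgebraic with uniformly positive moduli of monotonicity. For general continuously differentiable data, we give two explicit thresholds for the weight at a given stationary point, one under strict feasibility of the linearized constraints and one in terms of the moduli. Both are optimal up to absolute constants.

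**Key words:** *symmetric cone complementarity problem, Euclidean Jordan algebra, merit function, stationary point, trace inequality*

**Mathematics Subject Classification:** *90C33, 65K05, 15A45*

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $F,G:\mathbb V\to\mathbb V$ be continuously differentiable. The symmetric cone complementarity problem (SCCP) asks for $\zeta\in\mathbb V$ with

$$F(\zeta)\in\mathcal K,\quad G(\zeta)\in\mathcal K,\quad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1.1}$$

It includes nonlinear, second-order cone and semidefinite complementarity problems, and the optimality systems of linear programs over these cones.

One way to solve (1.1) is to minimize a merit function. Since descent methods generally find only stationary points, one needs to know when such points are solutions. For the Fischer-Burmeister merit function, column monotonicity suffices. This was proved by Chen and Tseng [3] for second-order cones and by Pan, Chang and Chen [11] for symmetric cones; the latter paper also treats the Cartesian $P_0$-property. Tseng [14] studied merit functions for the semidefinite case, and Kong, Tunçel and Xiu [9] studied the implicit Lagrangian on symmetric cones.

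Extending a function of Tseng [13], Sun, Zhang, Yu and Lin [12] introduced the case $\alpha=1$ of

$$\psi_\alpha(x,y):=\frac12\|x\circ y\|^2+\frac\alpha2\big(\|x_-\|^2+\|y_-\|^2\big),\qquad \Psi_\alpha(\zeta):=\psi_\alpha(F(\zeta),G(\zeta)). \tag{1.2}$$

The weight $\alpha>0$ is only a choice of units, because

$$\psi_\alpha(x,y)=\alpha^2\,\psi_1(x/\sqrt\alpha,\ y/\sqrt\alpha). \tag{1.3}$$

Thus $\Psi_\alpha$ is a multiple of their function for the equivalent problem with data $F/\sqrt\alpha$ and $G/\sqrt\alpha$.

Their stationarity theorem [12, Theorem 4.1] says that a stationary point $\zeta^*$ of $\Psi_1$ solves (1.1) if $\nabla G(\zeta^*)$ has full column rank and $\nabla_x\psi_1(F(\zeta^*),G(\zeta^*))=0$. By (3.2) below, the second assumption is equivalent to $F(\zeta^*)\in\mathcal K$ and $F(\zeta^*)\circ G(\zeta^*)=0$, which is most of the conclusion. The first fails for the reformulation of linear cone programs tested in [12]. The argument for the Fischer-Burmeister function does not carry over either. It needs the two partial gradients to have a nonnegative inner product, and this is false for $\psi_\alpha$ even when $\mathbb V=\mathbb R$.

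In this paper, we remove both assumptions for column monotone problems.

- Every feasible stationary point is a solution, whatever the weight. For an arbitrary stationary point we obtain two explicit sufficient conditions on the weight, one under strict feasibility of the linearized constraints and one in terms of moduli of monotonicity (Theorem 4.2). Their constants do not depend on the cone, and both conditions are optimal up to these constants.
- If the problem is affine and strictly feasible, then for all large $\alpha$ **every** stationary point of $\Psi_\alpha$ is a solution (Theorem 4.4). The same holds for semialgebraic problems with uniformly positive moduli. On a prescribed bounded set, mere feasibility suffices in the affine case.

Unlike the result of [11], these statements restrict the weight. Section 5 shows that such a restriction is unavoidable for the function (1.2).

Section 2 collects the algebraic tools. Section 3 proves a trace inequality and derives two gradient inequalities from it. Section 4 contains the stationarity results, and Section 5 gives examples. We write $x_+$ and $x_-$ for the projections of $x$ onto $\mathcal K$ and $-\mathcal K$, and $|x|:=x_+-x_-$. The transposed Jacobian of $F$ is $\nabla F$. A point $\zeta$ is *feasible* if $F(\zeta),G(\zeta)\in\mathcal K$, and *strictly feasible* if both lie in $\operatorname{int}(\mathcal K)$.

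## 2 Preliminaries

We refer to [5] for Euclidean Jordan algebras. Let $e$ be the identity and $r$ the rank of $\mathbb V$. As in [12], we use the inner product $\langle x,y\rangle=\operatorname{Tr}(x\circ y)$. Recall that

$$\langle x\circ y,w\rangle=\langle x,y\circ w\rangle,\qquad x=x_++x_-,\qquad x_+\circ x_-=0.$$

For $x,y\in\mathcal K$ we have $\langle x,y\rangle\ge0$, with equality exactly when $x\circ y=0$.

We denote by $\|x\|_p$ the $\ell_p$-norm of the eigenvalues of $x$, so that $\|x\|=\|x\|_2$. For a square matrix, $\|\cdot\|_p$ is the Schatten norm and $\operatorname{tr}$ is the usual trace. The space $S^n$ of real symmetric matrices carries the product $X\circ Y=(XY+YX)/2$.

The following standard fact reduces computations with two elements to matrices.

**Lemma 2.1.** *Let $\mathbb B$ be the subalgebra generated by $e,x,y\in\mathbb V$. There are positive integers $n,k$ and an injective Jordan homomorphism $\pi:\mathbb B\to S^n$ such that $\pi(e)=I$ and $\operatorname{Tr}(a)=k^{-1}\operatorname{tr}\pi(a)$ for all $a\in\mathbb B$.*

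*Proof.* By the Shirshov-Cohn theorem [7], a Jordan algebra generated by two elements and the identity is special. Hence $\mathbb B$ is a direct sum of simple Euclidean Jordan algebras $\mathbb B_j$, none of them exceptional. By the classification [5, Chapter V], each $\mathbb B_j$ is a spin factor or an algebra of real, complex or quaternionic Hermitian matrices. It therefore has a unital embedding $\pi_j$ into real symmetric matrices.

Associative inner products on a simple Euclidean Jordan algebra are proportional [5, Proposition III.4.1]. Thus $\operatorname{Tr}=c_j\operatorname{tr}\pi_j$ on $\mathbb B_j$, and evaluation at the identity of $\mathbb B_j$ shows that $c_j$ is a positive rational number. Write $c_j=k_j/k$ with a common denominator, and let $\pi$ be block diagonal with $k_j$ copies of $\pi_j$. □

The map $\pi$ commutes with polynomials. It therefore preserves the set of eigenvalues and commutes with $a\mapsto a_\pm$. In particular, the familiar matrix inequalities

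$$|\langle a,b\rangle|\le\|a\|_1\|b\|_\infty,\qquad \|a\circ b\|_\infty\le\|a\|_\infty\|b\|_\infty,\qquad \langle |a|,b\rangle\ge\lambda_{\min}(b)\|a\|_1 \tag{2.1}$$

hold for all $a,b\in\mathbb V$.

We also use Hölder's inequality $|\operatorname{tr}(N_1N_2N_3)|\le\|N_1\|_3\|N_2\|_3\|N_3\|_3$ and the Lieb-Thirring inequality [10]. The latter states that $\operatorname{tr}(T^{1/2}ST^{1/2})^t\le\operatorname{tr}(S^tT^t)$ for positive semidefinite $S,T$ and $t\ge1$. Taking $S=X^2$, $T=Y^2$ and $t=3/2$ gives

$$\|XY\|_3^3\le\operatorname{tr}(|X|^3|Y|^3),\qquad X,Y\in S^n. \tag{2.2}$$

These two tools are combined in a similar way in [2].

## 3 New Gradient Inequalities for the Merit Function

Fix $\alpha>0$. For $x,y\in\mathbb V$, put

$$z:=x\circ y,\qquad u:=y\circ z+\alpha x_-,\qquad v:=x\circ z+\alpha y_-. \tag{3.1}$$

By [12, Theorem 3.5] and (1.3), $\psi_\alpha$ is continuously differentiable with partial gradients $u$ and $v$. Moreover,

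$$\langle u,x\rangle=\|z\|^2+\alpha\|x_-\|^2,\qquad \langle v,y\rangle=\|z\|^2+\alpha\|y_-\|^2. \tag{3.2}$$

Our aim is to bound $\langle u,v\rangle$ from below. For matrices, this quantity contains the term $\operatorname{tr}(X^2YXY^2)$, which can be negative for positive definite $X,Y$, as Johnson and Hillar [8] showed. An inequality of Ando, Hiai and Okubo [1] bounds its modulus by $\operatorname{tr}(X^3Y^3)$. That is too weak here, since the term occurs with coefficient five in (3.5). The next lemma supplies the bound we need. Its proof starts from the usual expansion in an eigenbasis of $X$, which Hägele [6] has used for related inequalities.

**Lemma 3.1.** *For positive semidefinite $X,Y\in S^n$,*

$$3\operatorname{tr}(X^3Y^3)+72\operatorname{tr}(X^2YXY^2)\ \ge\ 11\operatorname{tr}\big((XY)^3\big)\ \ge\ 0. \tag{3.3}$$

*In particular, $\operatorname{tr}(X^2YXY^2)\ge-\frac1{24}\operatorname{tr}(X^3Y^3)$.*

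*Proof.* The second inequality holds because $XY$ has nonnegative eigenvalues. For the first, by continuity and orthogonal invariance we may assume $X=\operatorname{diag}(x_1,\dots,x_n)$ with all $x_i>0$. Define

$$\begin{aligned}
f(a,b,c)&:=a^3+b^3+c^3+12(a^2b+a^2c+b^2a+b^2c+c^2a+c^2b)-11abc,\\
g(a,b)&:=a^2+13ab-6b^2.
\end{aligned}$$

Then

$$(a+b+c)f(a,b,c)=g(a,b)g(a,c)+g(b,a)g(b,c)+g(c,a)g(c,b).$$

Indeed, both sides are symmetric quartic forms in which $a^4$, $a^3b$, $a^2b^2$, $a^2bc$ have coefficients $1$, $13$, $24$, $13$.

The array $T_{ijk}:=y_{ij}y_{jk}y_{ki}$ is symmetric in its three indices. Hence the difference between the first two members of (3.3) equals

$$\begin{aligned}
\sum_{i,j,k}T_{ijk}f(x_i,x_j,x_k)
&=3\sum_{i,j,k}T_{ijk}\frac{g(x_i,x_j)g(x_i,x_k)}{x_i+x_j+x_k}\\
&=3\sum_i\int_0^\infty \exp(-tx_i)\,\xi_i(t)^TY\xi_i(t)\,dt,
\end{aligned}$$

where $\xi_i(t)$ is the vector with $j$th entry $y_{ij}\,g(x_i,x_j)\exp(-tx_j)$. Every integrand is nonnegative. □

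We now allow arbitrary $x$ and $y$. The error terms are

$$B:=\langle|x_-|^3,|y|^3\rangle+\langle|y_-|^3,|x|^3\rangle,\qquad D:=\langle|x_-|^3,|y|\rangle+\langle|y_-|^3,|x|\rangle.$$

It will be essential that both are cubic in the negative parts.

**Theorem 3.2.** *For all $x,y\in\mathbb V$,*

$$\langle u,v\rangle\ \ge\ \frac1{48}\|z\|_3^3-800B-\alpha D. \tag{3.4}$$

*Proof.* Put $Q:=\langle x\circ z,y\circ z\rangle$. Since $\langle x_-,x\circ z\rangle=\langle x_-^2,x\circ y\rangle=\langle x_-^3,y\rangle$, we have

$$\langle u,v\rangle=Q+\alpha\langle x_-^3,y\rangle+\alpha\langle y_-^3,x\rangle+\alpha^2\langle x_-,y_-\rangle\ge Q-\alpha D.$$

It remains to prove $Q\ge\frac1{48}\|z\|_3^3-800B$. Each term is the trace of an element of the subalgebra generated by $e,x,y$. By Lemma 2.1, we may therefore work with matrices $X$, $Y$ and $Z=X\circ Y$.

Let $N:=XY$, so that $\operatorname{tr}(N^2N^T)=\operatorname{tr}(X^2YXY^2)$. Direct expansion gives

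$$\begin{aligned}
2Q&=\operatorname{tr}(XZYZ)+\operatorname{tr}(Z^3),\\
4\operatorname{tr}(XZYZ)&=\operatorname{tr}(X^3Y^3)+2\operatorname{tr}(N^2N^T)+\operatorname{tr}(N^3),\\
4\operatorname{tr}(Z^3)&=3\operatorname{tr}(N^2N^T)+\operatorname{tr}(N^3).
\end{aligned}$$

Consequently,

$$8Q=\operatorname{tr}(X^3Y^3)+\Theta(N),\qquad \Theta(N):=5\operatorname{tr}(N^2N^T)+2\operatorname{tr}(N^3). \tag{3.5}$$

Write $N=N_0+E$ with $N_0:=X_+Y_+$ and $E:=X_-Y+X_+Y_-$. Set

$$A:=\operatorname{tr}(X_+^3Y_+^3),\qquad \beta:=\|N_0\|_3,\qquad \eta:=\|E\|_3.$$

Splitting $X^3$ and $Y^3$ into positive and negative parts gives $\operatorname{tr}(X^3Y^3)\ge A-B$. Lemma 3.1 gives $\Theta(N_0)\ge-\frac5{24}A$, and (2.2) gives $\beta^3\le A$. Expanding the two cubic forms and applying Hölder's inequality, we find

$$|\Theta(N)-\Theta(N_0)|\le7\big((\beta+\eta)^3-\beta^3\big).$$

Substitution in (3.5) yields

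$$8Q\ge\frac{187}{24}\beta^3-7(\beta+\eta)^3-B. \tag{3.6}$$

Since $X_-X_+=0$, we have $E^TE=(X_-Y)^T(X_-Y)+(X_+Y_-)^T(X_+Y_-)$. The triangle inequality for $\|\cdot\|_{3/2}$ and (2.2) now give

$$\eta^3\le\big(\|X_-Y\|_3^2+\|X_+Y_-\|_3^2\big)^{3/2}\le\sqrt2\big(\|X_-Y\|_3^3+\|X_+Y_-\|_3^3\big)\le\sqrt2\,B.$$

By convexity of the cube on $[0,\infty)$, $(\beta+\eta)^3\le(\frac{25}{24})^2\beta^3+625\eta^3$. Multiplying by $\frac{43}6$ and rounding up the coefficients, we get

$$\frac{43}6(\beta+\eta)^3\le\frac{187}{24}\beta^3+4480\,\eta^3.$$

Together with (3.6) and $\|Z\|_3\le\|N\|_3\le\beta+\eta$, this gives

$$8Q\ge\frac16(\beta+\eta)^3-(4480\sqrt2+1)B\ge\frac16\|Z\|_3^3-6400B.$$

Dividing by eight completes the proof. □

Theorem 3.6 of [12] characterizes complementary pairs by the two vector equations $u=v=0$. We next show that one scalar inequality is enough. From now on,

$$C:=4\cdot10^4.$$

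**Theorem 3.3.** *For $x,y\in\mathbb V$, the following two conditions are equivalent:*

(i) $x\in\mathcal K$, $y\in\mathcal K$ *and* $x\circ y=0$;

(ii) $\displaystyle\langle u,v\rangle+\frac C{\sqrt\alpha}\Big(\|x_-\|_\infty\|u\|^2+\|y_-\|_\infty\|v\|^2\Big)\le0$.

*Proof.* (i) ⇒ (ii) holds because (i) gives $u=v=0$.

(ii) ⇒ (i). By (1.3), we may assume $\alpha=1$. Put

$$\epsilon_1:=\|x_-\|_\infty,\qquad \epsilon_2:=\|y_-\|_\infty,\qquad R:=\big(\epsilon_1\|u\|^2+\epsilon_2\|v\|^2\big)^{1/2}.$$

Suppose that $\epsilon_1\epsilon_2>1/16$. Then $|\langle u,v\rangle|\le R^2/(2\sqrt{\epsilon_1\epsilon_2})\le2R^2$, so (ii) forces $R=0$ and hence $u=0$. By (3.2), $x_-=0$, a contradiction. Therefore $\epsilon_1\epsilon_2\le1/16$.

Define

$$p_1:=\|y\circ z\|,\qquad s_1:=\|y^2\circ x\|,\qquad \nu_1:=\langle x_-^2,y^2\rangle^{1/2},$$

and define $p_2,s_2,\nu_2$ by exchanging $x$ and $y$. We claim that

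$$p_1^2+\nu_1^2\le\|u\|s_1,\qquad s_1\le3p_1+4\epsilon_2\nu_2,\qquad \langle x_-^2,y^4\rangle\le2s_1^2. \tag{3.7}$$

These inequalities are unchanged when the trace is multiplied by a positive constant. By Lemma 2.1, we may check them for matrices $X=(x_{ij})$ and $Y=\operatorname{diag}(y_i)$. Then

$$(Y\circ Z)_{ij}=\frac{(y_i+y_j)^2}4\,x_{ij},\qquad (Y^2\circ X)_{ij}=\frac{y_i^2+y_j^2}2\,x_{ij}.$$

Thus $\langle Y\circ Z,Y^2\circ X\rangle\ge p_1^2$, while $\langle X_-,Y^2\circ X\rangle=\nu_1^2$. Adding these relations and applying the Cauchy-Schwarz inequality proves the first claim.

For the second, we use

$$\frac{a^2+b^2}2\le3\,\frac{(a+b)^2}4+4\,\frac{a_-^2+b_-^2}2,\qquad a,b\in\mathbb R.$$

This is clear if $ab\ge0$, and for $a\ge0\ge b$ the difference of the two sides is $(a+3b)^2/4$. Applying it entrywise gives $s_1\le3p_1+4\|Y_-^2\circ X\|_2$. Furthermore,

$$\|Y_-^2\circ X\|_2\le\|Y_-^2X\|_2\le\epsilon_2\|Y_-X\|_2=\epsilon_2\nu_2.$$

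The third claim follows from

$$\operatorname{tr}(X_-^2Y^4)\le\operatorname{tr}(X^2Y^4)=\sum_{i,j}\frac{y_i^4+y_j^4}2x_{ij}^2\le2s_1^2.$$

Now put $p:=(\epsilon_1p_1^2+\epsilon_2p_2^2)^{1/2}$, and define $s$ and $\nu$ in the same way. From (3.7) and its counterpart with $x$ and $y$ exchanged, we obtain

$$p^2+\nu^2\le Rs,\qquad s\le3p+4\sqrt{\epsilon_1\epsilon_2}\,\nu\le\sqrt{10(p^2+\nu^2)}.$$

Hence $p^2+\nu^2\le10R^2$ and $s\le10R$.

We have $\epsilon_1x_-^2-|x_-|^3\in\mathcal K$ and $\|x_-\|\le\|u\|+p_1$. The Cauchy-Schwarz inequality, applied in the spectral decomposition of $y$, therefore gives

$$\begin{aligned}
\langle|x_-|^3,|y|^3\rangle&\le\epsilon_1\langle x_-^2,|y|^3\rangle\le\sqrt2\,\epsilon_1\nu_1s_1,\\
\langle|x_-|^3,|y|\rangle&\le\epsilon_1\langle x_-^2,|y|\rangle\le\epsilon_1\nu_1(\|u\|+p_1).
\end{aligned}$$

Adding the counterparts, we get

$$B\le\sqrt2\,\nu s\le45R^2,\qquad D\le\nu(R+p)\le(\sqrt{10}+5)R^2\le9R^2.$$

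By (ii) and Theorem 3.2,

$$0\ge\frac1{48}\|z\|_3^3+(C-36009)R^2.$$

Thus $z=0$ and $R=0$. As $z=0$ implies $u=x_-$ and $v=y_-$, the equation $R=0$ gives $x_-=y_-=0$. □

Under the assumptions of [12, Theorem 4.1], stationarity gives $u=v=0$, so (ii) holds trivially. That theorem is therefore contained in Theorem 3.3.

## 4 Results Related to Stationarity and Coerciveness

Write $\Psi_\alpha=H+\alpha P$, where

$$H(\zeta):=\frac12\|F(\zeta)\circ G(\zeta)\|^2,\qquad P(\zeta):=\frac12\big(\|F(\zeta)_-\|^2+\|G(\zeta)_-\|^2\big),$$

and put $\sigma(\zeta):=\|F(\zeta)\|_1+\|G(\zeta)\|_1$. The zeros of $\Psi_\alpha$ are the solutions of (1.1). With $x=F(\zeta)$ and $y=G(\zeta)$ in (3.1), we have

$$\nabla\Psi_\alpha(\zeta)=\nabla F(\zeta)u+\nabla G(\zeta)v. \tag{4.1}$$

**Definition 4.1.** Problem (1.1) is *column monotone at $\zeta$ with moduli* $\mu_1,\mu_2\ge0$ if, for all $a,b\in\mathbb V$,

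$$\nabla F(\zeta)a+\nabla G(\zeta)b=0\quad\Longrightarrow\quad\langle a,b\rangle\le-\mu_1\|a\|^2-\mu_2\|b\|^2.$$

When no moduli are mentioned they are zero, and when no point is mentioned the property is required everywhere.

With zero moduli, this is the column monotonicity of $\nabla F$ and $-\nabla G$ assumed in [3, 11]. If $F(\zeta)=\zeta$, it holds whenever $G$ is monotone. If moreover $G$ is strongly monotone with modulus $m$ and Lipschitz continuous with constant $L$, one may take $\mu_1=\mu_2=m/(1+L^2)$.

For $\hat x,\hat y\in\operatorname{int}(\mathcal K)$, let $\lambda$ and $\Lambda$ be the smallest and largest of their $2r$ eigenvalues. We call $\chi:=\Lambda/\lambda\ge1$ the *condition number* of the pair.

**Theorem 4.2.** *Let $\zeta^*$ be a stationary point of $\Psi_\alpha$ at which* (1.1) *is column monotone. Then $\zeta^*$ solves* (1.1) *under any one of the following conditions.*

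(i) *The point $\zeta^*$ is feasible.*

(ii) *For some $d\in\mathbb V$, the elements*

$$\hat x:=F(\zeta^*)+\nabla F(\zeta^*)^Td,\qquad \hat y:=G(\zeta^*)+\nabla G(\zeta^*)^Td$$

*lie in $\operatorname{int}(\mathcal K)$, and their condition number $\chi$ satisfies*

$$\alpha\ge35\,\chi^{3/2}\,\sigma(\zeta^*)^2. \tag{4.2}$$

(iii) *Column monotonicity holds at $\zeta^*$ with moduli satisfying*

$$\mu_1\sqrt\alpha\ge C\|F(\zeta^*)_-\|_\infty,\qquad \mu_2\sqrt\alpha\ge C\|G(\zeta^*)_-\|_\infty. \tag{4.3}$$

*Proof.* Let $x=F(\zeta^*)$, $y=G(\zeta^*)$ and $\sigma=\sigma(\zeta^*)$. By (4.1), Definition 4.1 applies to $(a,b)=(u,v)$. Under (iii), it yields condition (ii) of Theorem 3.3, so $\zeta^*$ is a solution. Case (i) is case (iii) with zero moduli.

Assume (ii). Pairing (4.1) with $d$ and using (3.2), we obtain

$$\langle u,\hat x\rangle+\langle v,\hat y\rangle=\langle u,x\rangle+\langle v,y\rangle\ge0.$$

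On the other hand, (2.1) and $\|z\|_\infty\le\|z\|_3$ give

$$\langle u,\hat x\rangle=\langle y,z\circ\hat x\rangle-\alpha\langle|x_-|,\hat x\rangle\le\Lambda\|y\|_1\|z\|_3-\alpha\lambda\|x_-\|_1,$$

and similarly for $\langle v,\hat y\rangle$. Hence

$$\tau:=\|x_-\|_1+\|y_-\|_1\le\frac{\chi\sigma}\alpha\|z\|_3. \tag{4.4}$$

By (2.1), $B\le\sigma^3\tau^3$ and $D\le\sigma\tau^3$. Column monotonicity, Theorem 3.2, (4.4) and (4.2) now imply

$$0\ge\langle u,v\rangle\ge\Big(\frac1{48}-\frac{800\chi^3\sigma^6}{\alpha^3}-\frac{\chi^3\sigma^4}{\alpha^2}\Big)\|z\|_3^3\ge\Big(\frac1{48}-\frac{800}{35^3}-\frac1{35^2}\Big)\|z\|_3^3.$$

The last coefficient equals $\frac1{48}-\frac{835}{42875}>0$. Thus $z=0$, and (4.4) gives $x_-=y_-=0$. □

The thresholds (4.2) and (4.3) depend on the stationary point. We want one weight that works for all stationary points at once. For affine problems, we first need a growth estimate.

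**Lemma 4.3.** *Suppose that $F$ and $G$ are affine,* (1.1) *is column monotone, and $\hat\zeta$ is strictly feasible. Let $\lambda$ and $\Lambda$ belong to the pair $\hat x=F(\hat\zeta)$, $\hat y=G(\hat\zeta)$. Then*

$$\lambda\,\sigma(\zeta)\le r\Lambda^2+\sqrt{2rH(\zeta)}+4\Lambda\sqrt{rP(\zeta)},\qquad\zeta\in\mathbb V, \tag{4.5}$$

*and $\Psi_\alpha$ is coercive for every $\alpha>0$.*

*Proof.* Let $M_1$ and $M_2$ be the linear parts of $F$ and $G$. Taking $a=b$ in Definition 4.1 shows that $M_1+M_2$ is invertible. Fix $\zeta$, let $x=F(\zeta)$ and $y=G(\zeta)$, and put $p:=x-\hat x$ and $q:=y-\hat y$. By invertibility, there is $w$ with

$$M_1^T(q+w)+M_2^T(p+w)=0.$$

Pairing with $\zeta-\hat\zeta$ gives $2\langle p,q\rangle+\langle p+q,w\rangle=0$. Column monotonicity then gives

$$0\ge\langle q+w,p+w\rangle=\|w\|^2-\langle p,q\rangle.$$

Hence $\langle p,q\rangle\ge0$, and so

$$\langle x,\hat y\rangle+\langle y,\hat x\rangle\le\langle\hat x,\hat y\rangle+\operatorname{Tr}(x\circ y)\le r\Lambda^2+\sqrt{2rH(\zeta)}.$$

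By (2.1), the left side is at least $\lambda\sigma(\zeta)-2\Lambda(\|x_-\|_1+\|y_-\|_1)$. Since $\|x_-\|_1+\|y_-\|_1\le2\sqrt{rP(\zeta)}$, we obtain (4.5).

Finally, $\sigma(\zeta)\to\infty$ as $\|\zeta\|\to\infty$, because $M_1+M_2$ is invertible. Thus (4.5) implies coerciveness. □

We now prove the main result. A mapping is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. The proof uses the standard device of differentiating along a semialgebraic curve of critical points.

**Theorem 4.4.** *Suppose that $F$ and $G$ are continuously differentiable and semialgebraic, and that* (1.1) *is column monotone. Assume one of the following.*

(i) *$F$ and $G$ are affine, a strictly feasible point exists, and $\Omega=\mathbb V$.*

(ii) *Column monotonicity holds everywhere with fixed moduli $\mu_1,\mu_2>0$, and $\Omega=\mathbb V$.*

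(iii) *$\Omega$ is a compact semialgebraic set containing no infeasible stationary point of $P$.*

*Then there is $\alpha_0>0$ such that, for every $\alpha\ge\alpha_0$, each $\zeta\in\Omega$ with $\nabla\Psi_\alpha(\zeta)=0$ solves* (1.1).

*If $F$ and $G$ are affine and a feasible point exists, then* (iii) *holds for every closed ball $\Omega$.*

*Proof.* In the situation of the last assertion, $P$ is convex with minimum value zero, so all its stationary points are feasible.

For the main assertion, suppose that no such $\alpha_0$ exists. The cone $\mathcal K$ is semialgebraic, and hence so are $H$, $P$ and their gradients. Therefore

$$\mathcal S:=\{(\alpha,\zeta)\in(0,\infty)\times\Omega:\ \nabla\Psi_\alpha(\zeta)=0,\ \Psi_\alpha(\zeta)>0\}$$

is semialgebraic. Its projection onto the $\alpha$-axis is semialgebraic and unbounded, so it contains a half-line.

A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function of one variable is continuously differentiable outside a finite set [4, Chapters 6 and 7]. We thus obtain a continuously differentiable curve $\zeta(\alpha)$, $\alpha\ge\alpha_1>0$, with $(\alpha,\zeta(\alpha))\in\mathcal S$. Put

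$$h(\alpha):=H(\zeta(\alpha)),\qquad \rho(\alpha):=P(\zeta(\alpha)),\qquad \theta(\alpha):=h(\alpha)+\alpha\rho(\alpha)>0.$$

Since $\zeta(\alpha)$ is stationary for $\Psi_\alpha$, the chain rule gives

$$\theta'(\alpha)=\rho(\alpha),\qquad \Big(\frac{\theta(\alpha)}\alpha\Big)'=-\frac{h(\alpha)}{\alpha^2}. \tag{4.6}$$

Thus $\theta(\alpha)/\alpha$ is positive and nonincreasing, and $\int_{\alpha_1}^\infty h(\alpha)\alpha^{-2}d\alpha<\infty$. As $\rho(\alpha)\le\theta(\alpha)/\alpha$, it follows that

$$\sup_{\alpha\ge\alpha_1}\rho(\alpha)<\infty,\qquad \liminf_{\alpha\to\infty}\frac{h(\alpha)}\alpha=0. \tag{4.7}$$

*Case* (i). Let $\hat\zeta$ be strictly feasible. By (4.5) and (4.7), $\liminf_{\alpha\to\infty}\sigma(\zeta(\alpha))^2/\alpha=0$. In Theorem 4.2(ii), take $d=\hat\zeta-\zeta(\alpha)$. The resulting pair is $(F(\hat\zeta),G(\hat\zeta))$, whose condition number does not depend on $\alpha$. So (4.2) holds for some $\alpha$, and $\zeta(\alpha)$ is a solution. This contradicts $\theta(\alpha)>0$.

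*Case* (ii). By (4.7), the negative parts of $F(\zeta(\alpha))$ and $G(\zeta(\alpha))$ are bounded. Hence (4.3) holds for large $\alpha$, which gives the same contradiction.

*Case* (iii). Let $\bar\zeta\in\Omega$ be a cluster point of $\zeta(\alpha)$ as $\alpha\to\infty$. Since

$$\nabla P(\zeta(\alpha))=-\alpha^{-1}\nabla H(\zeta(\alpha))\to0,$$

the point $\bar\zeta$ is stationary for $P$, and so $P(\bar\zeta)=0$. The monotone function $\theta(\alpha)/\alpha=h(\alpha)/\alpha+\rho(\alpha)$ therefore tends to zero. Integrating the second identity in (4.6), we get

$$\theta(\alpha)=\alpha\int_\alpha^\infty\frac{h(t)}{t^2}\,dt\le\max_\Omega H.$$

The first identity in (4.6) then shows that $\rho$ is integrable. Hence $\alpha_j\rho(\alpha_j)\to0$ for some sequence $\alpha_j\to\infty$.

On the compact set $\Omega$, both $B$ and $D$ are bounded by a constant multiple of $P^{3/2}$. At the points $\zeta(\alpha_j)$, column monotonicity and Theorem 3.2 yield

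$$\|z\|_3^3\le48(800B+\alpha_jD)=O\big((1+\alpha_j)\rho(\alpha_j)^{3/2}\big)\to0.$$

Thus $h(\alpha_j)\to0$ and $\theta(\alpha_j)\to0$. This is impossible, because $\theta$ is positive and, by (4.6), nondecreasing. □

In case (i), $\Psi_\alpha$ is also coercive. For $\alpha\ge\alpha_0$, the steepest descent method with the Armijo rule therefore has bounded iterates from every starting point, and all their cluster points solve (1.1).

The proof does not give a value for $\alpha_0$. On level sets, the weight can be made explicit.

**Corollary 4.5.** (i) *Under the assumptions of Lemma 4.3, let $\chi=\Lambda/\lambda$ and $\alpha\ge315\,r^2\chi^{7/2}\Lambda^2$. Then every stationary point $\zeta$ of $\Psi_\alpha$ with $\Psi_\alpha(\zeta)\le\Psi_\alpha(\hat\zeta)$ solves* (1.1).

(ii) *Let $F$ and $G$ be continuously differentiable, and let* (1.1) *be column monotone with moduli $\mu_1=\mu_2=\mu>0$. Then every stationary point $\zeta$ of $\Psi_\alpha$ with $\Psi_\alpha(\zeta)\le\mu^2\alpha^2/(2C^2)$ solves* (1.1).

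*Proof.* (i) By (2.1), $\Psi_\alpha(\hat\zeta)\le r\Lambda^4/2$. Hence $H(\zeta)\le r\Lambda^4/2$ and, since $\alpha\ge8\Lambda^2$, also $P(\zeta)\le r\Lambda^2/16$. Now (4.5) gives $\sigma(\zeta)\le3r\chi\Lambda$, and Theorem 4.2(ii) applies with $d=\hat\zeta-\zeta$.

(ii) Both negative parts have norm at most $\sqrt{2\Psi_\alpha(\zeta)/\alpha}\le\mu\sqrt\alpha/C$, so Theorem 4.2(iii) applies. □

For a fixed starting point $\zeta^0$, the value $\Psi_\alpha(\zeta^0)$ is affine in $\alpha$. The level set in (ii) therefore contains $\zeta^0$ once $\alpha$ is large enough.

## 5 Examples

We begin with the class of problems that includes the second-order cone programs tested in [12].

**Example 5.1** (Linear cone programs). Consider the problem of minimizing $\langle c,x\rangle$ subject to $\mathcal Ax=b$ and $x\in\mathcal K$. Let $\mathcal Ax^0=b$, and let $\Pi$ be the orthogonal projector onto $\ker\mathcal A$. As in [3], the optimality conditions take the form (1.1) with

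$$F(\zeta)=x^0+\Pi\zeta,\qquad G(\zeta)=c-(I-\Pi)\zeta.$$

If $\ker\mathcal A\ne\{0\}$, then $\nabla G$ is singular and [12, Theorem 4.1] applies at no point.

On the other hand, $\Pi u=(I-\Pi)v$ forces both sides to vanish, whence $\langle u,v\rangle=0$. So the problem is column monotone. If the primal and dual programs are strictly feasible, Theorem 4.4(i) shows that, for large $\alpha$, every stationary point of $\Psi_\alpha$ gives a primal-dual optimal pair.

The next two examples show that the thresholds in Theorem 4.2 are optimal up to absolute constants.

**Example 5.2** (Sharpness of (4.2)). Let $\mathcal K=\mathbb R^2_+$ and $k>1$, and take

$$F(\zeta)=\zeta,\qquad G(\zeta)=(1+k-k\zeta_2,\ 1+k\zeta_1).$$

The Jacobian of $G$ is skew-symmetric, so the problem is column monotone. The point $(1,1)$ is strictly feasible, with $\chi=k+1$.

Let $\alpha=k^{3/2}-1$, $\delta=1/(k+\sqrt k)$ and $\zeta^*=(-\delta,1)$. Then

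$$G(\zeta^*)=(1,\sqrt k\,\delta),\qquad u=(-k^{3/2}\delta,\ k\delta^2),\qquad v=(\delta^2,\ \sqrt k\,\delta).$$

Thus $\nabla\Psi_\alpha(\zeta^*)=(u_1+kv_2,\ u_2-kv_1)=0$, although $\zeta^*$ is infeasible. Since $\sigma(\zeta^*)=2+k^{-1/2}$,

$$\frac\alpha{\chi^{3/2}\sigma(\zeta^*)^2}\to\frac14\qquad\text{as }k\to\infty.$$

Hence the exponent $3/2$ in (4.2) cannot be lowered, whatever the constant, and $35$ cannot be replaced by a number below $1/4$. The exponent of $\sigma$ is forced by the scaling (1.3).

**Example 5.3** (Sharpness of (4.3)). Let $\mathcal K=\mathbb R_+$, $\alpha=1$ and $\epsilon>0$, and take $F(\zeta)=\zeta$ and $G(\zeta)=2\zeta/\epsilon+3$. This problem is strongly monotone and strictly feasible, and it has moduli $\mu_1=\epsilon/2$ and $\mu_2=0$.

At $\zeta^*=-\epsilon$ we have $u=-2\epsilon$ and $v=\epsilon^2$, so $\Psi_1'(\zeta^*)=u+2v/\epsilon=0$. Since $\zeta^*$ is infeasible, Theorem 4.2(iii) becomes false if $C$ is replaced by $1/2$.

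For $\epsilon=2$, we have $\Psi_1'(\zeta)=\zeta(\zeta+2)(2\zeta+5)$ on $(-3,0)$. Thus $\Psi_1$ even has a strict local minimizer, $\zeta=-5/2$, that is not a solution.

Finally, a large weight cannot replace the structural assumptions.

**Example 5.4.** Let $\mathcal K=\mathbb R_+$ and $F(\zeta)=\zeta$. In each of the following cases, $\Psi_\alpha$ has a stationary point that is not a solution for every $\alpha>0$.

(a) If $G(\zeta)=2-\zeta$, the strictly feasible point $\zeta=1$ is stationary. Hence column monotonicity cannot be omitted from Theorem 4.2 or Theorem 4.4(i).

(b) If $G(\zeta)\equiv-1$, the problem is affine and column monotone but infeasible, and $\zeta=0$ is stationary. Hence some feasibility assumption is needed.

(c) If $G(\zeta)=(\zeta-1)^3-1$, the problem is column monotone and strictly feasible. We have $\Psi_\alpha(1)>0$, $\Psi_\alpha'(1)=1$ and $\Psi_\alpha(2)=0$, so $\Psi_\alpha$ has a positive local maximum in $(1,2)$. Hence "affine" cannot be replaced by "polynomial" in Theorem 4.4(i). Here $\zeta=1$ is an infeasible stationary point of $P$, so the condition on $P$ in Theorem 4.4(iii) cannot be omitted either.

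We have not determined the best constants in (4.2) and (4.3). We also leave open whether strict feasibility can be weakened to feasibility in Theorem 4.4(i), where $\Omega$ is the whole space.
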